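# NO SEMIALGEBRAIC INTERPOLATION CONDITIONS FOR MONOTONE OR PSEUDOMONOTONE OPERATORS WITH A PRESCRIBED LIPSCHITZ CONSTANT IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exact worst-case analysis of a projection method needs a description of the finite lists of points and values that come from an operator of the assumed class. We consider monotone, pseudomonotone, and quasimonotone operators with a prescribed Lipschitz constant on a real Hilbert space. Once the number of points and the dimension exceed two absolute constants, we prove that no such description is semialgebraic, or even definable in an o-minimal structure. In the same range, no algorithm decides whether a polynomial inequality with polynomial side conditions holds for all operators of the class. In the monotone infinite-dimensional case, the cone of valid quadratic inequalities has no semidefinite representation. These results follow from an encoding of every recursively enumerable set by a fixed number of evaluations of one operator.

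**Keywords.** Interpolation condition; Performance estimation; Pseudomonotone operator; Undecidability; Variational inequality.

## 1. INTRODUCTION

Let $\mathscr H$ be a real Hilbert space, let $\mathscr X\subset\mathscr H$ be nonempty, closed, and convex, and let $Q:\mathscr H\to\mathscr H$. The associated variational inequality problem is to

$$\text{find } b^*\in\mathscr X\ \text{ such that }\ \langle Qb^*,b-b^*\rangle\ge0,\quad\forall b\in\mathscr X.\tag{VIP}$$

The extragradient method [1], the projection and contraction method [2], and their variants [3, 4] are usually analyzed for a monotone or pseudomonotone operator with Lipschitz constant $L$. Recent versions choose their step sizes from earlier evaluations; see, e.g., [5, 6]. In particular, Tan and Qin [5] combine the projection and contraction method with inertia and a non-monotonic step size. They prove strong convergence for pseudomonotone, $L$-Lipschitz, sequentially weakly continuous operators. They compare the speed of their methods numerically and leave further convergence analysis for future work.

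There is a systematic approach to such comparisons. A finite run of a method sees only points $b_1,\dots,b_N$ and values $Qb_1,\dots,Qb_N$. Suppose that the lists arising from a class of operators are characterized by finitely many polynomial inequalities, called *interpolation conditions*. Then the worst case is a finite-dimensional problem, and often a semidefinite program. This is the performance estimation method of Drori and Teboulle [7] and of Taylor, Hendrickx, and Glineur [8]. The adaptive parameters in [5] are semialgebraic functions of inner products. Hence, for $\mathscr X=\mathscr H$, interpolation conditions and Tarski's theorem [9] would in principle decide every polynomial estimate for a fixed number of steps.

For possibly set-valued monotone operators, and separately for $L$-Lipschitz operators, the defining pairwise inequalities are interpolation conditions [10, 11]. Ryu, Taylor, Bergeling, and Giselsson [12] showed that this fails when the two properties are imposed together. Computer-assisted analyses of the extragradient method [13, 14] therefore work with necessary conditions. Rubbens, Hendrickx, and Taylor [15] proposed to strengthen such conditions by repeatedly requiring extendability to one more point. For pseudomonotone operators, maximal extensions are studied in [16], and the failure of extension for finite demand data is discussed in [17]. To our knowledge, the following question has remained open. *Do monotone or pseudomonotone $L$-Lipschitz operators admit any finite list of interpolation conditions for each number of points?*

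We show that they do not. After scaling, we take $L=1$. There are absolute constants $N_0$ and $d_0$ such that statements (2)–(4) below hold for $N\ge N_0$ and $\dim\mathscr H\ge d_0$.

1. Every recursively enumerable set is encoded by polynomial conditions on a fixed number of evaluations of one operator, in any space of sufficiently large dimension. The same encoding works for monotone, pseudomonotone, and quasimonotone nonexpansive operators (Theorem 3.1).
2. For these classes, the set of interpolable $N$-point data is not semialgebraic. Allowing exponentials and logarithms does not help. For the monotone class, no bounded number of auxiliary points yields an exact test (Corollaries 4.1 and 4.2).
3. The validity of polynomial estimates with polynomial side conditions is undecidable for each of these classes, including the class used in [5] with $L=1$ (Corollary 4.3).
4. For the monotone class in infinite dimension, the cone of valid quadratic inequalities in $N$ points has no semidefinite representation (Corollary 4.4).

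Two steps of the proof have predecessors. The copying estimate in Lemma 3.4 quantifies the rigidity behind the counterexample in [12]. The passage from quasimonotonicity to monotonicity in that lemma is a variant of the known fact that an operator is monotone when all its constant translates are quasimonotone [18].

Section 2 collects the tools. Section 3 constructs the encoding in three stages. Section 4 draws the consequences, and Section 5 records what remains open.

## 2. PRELIMINARIES

We write $\mathbb N=\{0,1,2,\dots\}$. An operator $Q$ is called

1. *nonexpansive* if $\|Qb-Qa\|\le\|b-a\|$;
2. *monotone* if $\langle Qb-Qa,b-a\rangle\ge0$, and *strongly monotone* if the left side is at least $\mu\|b-a\|^2$ for some fixed $\mu>0$;
3. *pseudomonotone* if $\langle Qa,b-a\rangle\ge0\Rightarrow\langle Qb,b-a\rangle\ge0$;
4. *quasimonotone* if $\langle Qa,b-a\rangle>0\Rightarrow\langle Qb,b-a\rangle\ge0$,

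for all $a,b$ in its domain. Monotone operators are pseudomonotone, and pseudomonotone operators are quasimonotone. By mollification, a Lipschitz map $F$ on $\mathbb R^n$ is monotone and nonexpansive if its Jacobian satisfies $\langle F'\xi,\xi\rangle\ge0$ and $\|F'\xi\|\le\|\xi\|$ for all $\xi$, almost everywhere.

For $\mathbf b=(b_1,\dots,b_N)$, let $\Gamma(Q;\mathbf b)$ be the Gram matrix of $b_1,\dots,b_N,Qb_1,\dots,Qb_N$.

A set is *semialgebraic* (over $\mathbb Q$) if it is defined by a finite Boolean combination of polynomial inequalities (with rational coefficients). By the Tarski–Seidenberg theorem [9], both kinds of sets are stable under coordinate projections. A structure expanding the real field is *o-minimal* if each of its definable subsets of $\mathbb R$ is a finite union of points and intervals [19]. The semialgebraic sets form one such structure, and adjoining the exponential function gives another [20].

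**Lemma 2.1** ([10, 11]). *A strongly monotone Lipschitz map $g$ from a subset of $\mathbb R^n$ to $\mathbb R^n$ has a strongly monotone Lipschitz extension to $\mathbb R^n$, possibly with different constants.*

*Proof.* For small $\lambda>0$, the map $I-\lambda g$ is a strict contraction. By Kirszbraun's theorem it extends to a strict contraction $T$ of $\mathbb R^n$. Take $(I-T)/\lambda$. □

**Lemma 2.2** (Hopf–Lax formula, [21, Section 3.3.2]). *Let $H_0:\mathbb R^n\to\mathbb R$ be Lipschitz. Then*

$$H(w,\theta)=\min_{\xi\in\mathbb R^n}\Big\{H_0(w+\theta\xi)+\frac\theta2\|\xi\|^2\Big\},\qquad\theta\ge0,$$

*is Lipschitz, and $\partial_\theta H+\frac12\|\nabla_wH\|^2=0$ almost everywhere.*

A *counter machine* has counters $t\in\mathbb N^p$ and finitely many states, including an initial state $q_0$ and a halting state. Every non-halting state $q$ carries one instruction, of one of two types:

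- increase $t_i$ by one and go to $q'$;
- if $t_i=0$, go to $q'$; otherwise decrease $t_i$ by one and go to $q''$.

Let $e_1,\dots,e_p$ be the standard basis of $\mathbb R^p$. The machine *accepts* $k\in\mathbb N$ if it halts when started in state $q_0$ with $t=ke_1$.

**Lemma 2.3** ([22]). *Every recursively enumerable subset of $\mathbb N$ is the set of integers accepted by some counter machine.*

## 3. MAIN RESULTS

Fix a counter machine. We first express acceptance by linear inequalities between shifted functions. We then realize these inequalities by one monotone operator subject to infinitely many pointwise constraints. Finally, we use the Lipschitz bound to enforce those constraints by finitely many evaluations.

Throughout, $s$ is a large real parameter and $\tau=s^{-5}$.

### 3.1. The linear system of a counter machine.

The unknown is a function $m(t)\in\mathbb R^{\mathscr V}$. It has one component $m_q$ for each state $q$, and two components $Z_i,P_i$ for each counter. We impose the following *rules*.

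- For an instruction of the first type, $m_{q'}(t+e_i)\ge2m_q(t)$.
- For an instruction of the second type, $m_{q'}(t)\ge2m_q(t)-Z_i(t)$ and $m_{q''}(t-e_i)\ge2m_q(t)-P_i(t)$.
- For every counter $i$, $Z_i(t+e_j)\le Z_i(t)$ for $j\ne i$, and $P_i(t+e_j)\le P_i(t)$ for all $j$.

Let $\mathscr R$ be the finite set of rules. Each $c\in\mathscr R$ has the form

$$\langle\alpha_c,m(t+f_c)\rangle\ge\langle\beta_c,m(t)\rangle,\qquad f_c\in\{0,\pm e_1,\dots,\pm e_p\},\tag{3.1}$$

with integer vectors $\alpha_c,\beta_c$. The input $k$ enters only through the conditions

$$m_{q_0}(ke_1)\ge s^{-6},\qquad Z_i(0)\le0,\qquad P_i(e_i)\le0\qquad(1\le i\le p).\tag{3.2}$$

**Lemma 3.1.** (i) *If $k$ is accepted, there is a bounded Lipschitz function $m^*:\mathbb R^p\to\mathbb R^{\mathscr V}$ that satisfies (3.1) for all $t\in\mathbb R^p$, and such that $s^{-6}m^*$ satisfies (3.2).*

(ii) *For every $\kappa>0$ there is $s_0$ with the following property. Let $k\in\mathbb N$ and $s\ge\max\{k,s_0\}$, and let $m$ satisfy (3.2). Suppose that, at every $t\in\mathbb Z^p$ with $\|t\|\le2s$, all $m_q(t)\le2$ and every rule holds up to an error $\kappa s^{-8}$. Then $k$ is accepted.*

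*Proof.* Let $(q^j,t^j)$, $j=0,1,\dots$, be the run on input $k$.

(i) Suppose that the run halts at time $J$. Its configurations are then distinct. On $\mathbb Z^p$, put $m_q(t)=2^j$ if $(q,t)=(q^j,t^j)$, and $m_q(t)=0$ otherwise. Put $Z_i(t)=2^{J+1}$ if $t_i\ne0$ and $P_i(t)=2^{J+1}$ if $t_i\le0$, with value $0$ in the remaining cases.

All rules hold. Indeed, a transition that is taken doubles the value, and a branch that is not taken has a nonpositive right side. Define

$$m^*(t)=\sum_{t'\in\mathbb Z^p}m(t')\prod_{i=1}^p\max\{1-|t_i-t_i'|,0\}.$$

This function is bounded and Lipschitz, and it equals $m$ on $\mathbb Z^p$. The weights are nonnegative and invariant under integer shifts, so $m^*$ satisfies (3.1) everywhere.

(ii) Suppose that the run never halts. Let $t\in\mathbb N^p$ have coordinate sum at most $2s$. Summing the third group of rules along a lattice path from $0$ or from $e_i$ gives

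$$Z_i(t)\le2\kappa s^{-7}\ \text{ if }t_i=0,\qquad P_i(t)\le2\kappa s^{-7}\ \text{ if }t_i\ge1.$$

For $j\le s$, the coordinate sum of $t^j$ is at most $k+j\le2s$. Hence $M_j=m_{q^j}(t^j)$ satisfies $M_{j+1}\ge2M_j-3\kappa s^{-7}$. If $s\ge6\kappa$, induction yields

$$M_j\ge2^j\big(s^{-6}-3\kappa s^{-7}\big)\ge2^{j-1}s^{-6}.$$

For $j=\lfloor s\rfloor$ and large $s$, this contradicts $M_j\le2$. □

### 3.2. The monotone operator with pointwise constraints.

Let $U=\mathbb R^{\mathscr V}\times\mathbb R^{\mathscr R}\times\mathbb R^{\mathscr R}$ and $W=U\times\mathbb R^p$. Form a graph with a vertex $0$ and, for each rule $c$, a triangle with vertices $0,c',c''$.

Put $u_0=0$. Let $u_{c'}$ and $u_{c''}$ be the coordinate vectors belonging to $c$ in the second and third factors of $U$. For every vertex $a$, the vectors $u_b-u_a$, $b\ne a$, form a basis of these two factors. Put $f_{c'c''}=f_c$ and $f_{c''c'}=-f_c$, and put $f_{ab}=0$ on the other oriented edges.

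Given $g:W\to W$, let $m(t)$ be the $\mathbb R^{\mathscr V}$-component of $g(u_0,t)$. For an oriented edge $ab$, let

$$\phi_{ab}(t)=\big\langle g(u_a,t),(u_b-u_a,f_{ab})\big\rangle+\langle f_{ab},t\rangle+\tfrac12\|f_{ab}\|^2.$$

With $w=(u_a,t)$ and $w'=(u_b,t+f_{ab})$, we have

$$\phi_{ab}(t)+\phi_{ba}(t+f_{ab})=-\langle g(w')-g(w),w'-w\rangle.\tag{3.3}$$

For all rules $c$ and states $q$, consider the inequalities

$$\begin{gathered}\phi_{0c'}-\langle\beta_c,m\rangle\ge0,\qquad\phi_{c'0}+\phi_{c'c''}\ge0,\qquad\phi_{c''c'}+\phi_{c''0}\ge0,\\ \phi_{0c''}+\langle\alpha_c,m\rangle\ge0,\qquad1-m_q\ge0,\end{gathered}\tag{3.4}$$

in which all functions are evaluated at the same $t$. Each inequality involves $g$ over a single vertex. We may therefore list the left sides as

$$\Lambda_i(g;t)=\langle\bar n_i,g(u_{a(i)},t)\rangle-\langle l_i,t\rangle-l_i^0,\qquad1\le i\le r.$$

Here $\bar n_i\in W$, $l_i\in\mathbb R^p$, and $l_i^0\in\mathbb R$ are rational and depend only on the machine.

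**Lemma 3.2.** (i) *If $k$ is accepted, then for all sufficiently large $s$ there are a strongly monotone Lipschitz map $g:W\to W$ and a number $\nu\ge1$ such that (3.2) holds and, for all $i$ and all $(u,t)\in W$,*

$$\langle\bar n_i,g(u,t)\rangle-\langle l_i,t\rangle-l_i^0+\frac{\tau^2}2(1+\|t\|^2)+\frac{\nu^2}2\|u-u_{a(i)}\|^2\ge\frac{\tau^2}8.\tag{3.5}$$

(ii) *For every $\kappa>0$ there is $s_0$ with the following property. Let $k\in\mathbb N$ and $s\ge\max\{k,s_0\}$, and let $g:W\to W$ satisfy (3.2). Suppose that*

$$\Lambda_i(g;t)\ge-\kappa s^{-8},\qquad\langle g(w')-g(w),w'-w\rangle\ge-\kappa s^{-8}$$

*for all $i$, all $\|t\|,\|t'\|\le3s$, and all $w=(u_a,t)$, $w'=(u_b,t')$. Then $k$ is accepted.*

*Proof.* (i) Let $m=s^{-6}m^*$, with $m^*$ from Lemma 3.1. For large $s$ we have $m_q\le1$. Put $\psi_c=\langle\beta_c,m\rangle$ and

$$\phi^*_{0c'}(t)=\phi^*_{c'c''}(t)=-\phi^*_{c'0}(t)=\psi_c(t),\qquad\phi^*_{c''0}(t)=-\phi^*_{c''c'}(t)=-\phi^*_{0c''}(t)=\psi_c(t-f_c).$$

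By (3.1), these functions satisfy (3.4). They also satisfy $\phi^*_{ab}(t)+\phi^*_{ba}(t+f_{ab})=0$. They are bounded and $K_0s^{-6}$-Lipschitz, with $K_0$ independent of $s$.

Let $\eta=\tau^2/8$, and let $\pi$ truncate each coordinate to $[-\tau^{-2},\tau^{-2}]$. On $E=\bigcup_a\{u_a\}\times\mathbb R^p$, define $g(u_a,t)=(g_a(t),t)$. Here $g_a(t)\in U$ has $\mathbb R^{\mathscr V}$-component $m(t)$, and for $b\ne a$,

$$\langle g_a(t),u_b-u_a\rangle=\begin{cases}\phi^*_{ab}(t)-\eta-2\langle f_{ab},\pi t\rangle-\frac12\|f_{ab}\|^2,&\text{if }ab\text{ is an edge};\\-1,&\text{otherwise}.\end{cases}$$

Each $g_a$ is bounded and Lipschitz, so $g$ is Lipschitz on $E$.

We claim that $g$ is strongly monotone on $E$. Let $w=(u_a,t)$, $w'=(u_b,t')$, $\xi=t'-t$, and $\Theta=\langle g(w')-g(w),w'-w\rangle$. If $a=b$, then $\Theta=\|\xi\|^2=\|w'-w\|^2$. If $a\ne b$ are not adjacent, then $\Theta=2+\|\xi\|^2\ge\|w'-w\|^2$. If $ab$ is an edge and $f=f_{ab}$, then

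$$\Theta=\|\xi\|^2-2\langle f,\pi t'-\pi t\rangle+\|f\|^2+2\eta+\phi^*_{ba}(t+f)-\phi^*_{ba}(t').$$

Since $f$ is zero or a signed coordinate vector, $\langle f,\pi t'-\pi t\rangle\le\max\{\langle f,\xi\rangle,0\}$. The first three terms therefore sum to at least $\frac12\|\xi-f\|^2$. Thus

$$\Theta\ge\tfrac12\|\xi-f\|^2+2\eta-K_0s^{-6}\|\xi-f\|\ge\tfrac14\|\xi-f\|^2+2\eta-K_0^2s^{-12}.$$

For large $s$ we have $K_0^2s^{-12}\le\eta=s^{-10}/8$. Since $\|w'-w\|^2\le4+2\|\xi-f\|^2$, it follows that $\Theta\ge\frac\eta4\|w'-w\|^2$. This proves the claim. Extend $g$ to $W$ by Lemma 2.1.

By construction,

$$\phi_{ab}(t)=\phi^*_{ab}(t)-\eta+2\langle f_{ab},t-\pi t\rangle.$$

The last term is at most $\tau^2\|t\|^2/2$ in absolute value, because $x-\tau^{-2}\le\tau^2x^2/4$ for all real $x$. Each inequality in (3.4) contains at most two functions $\phi_{ab}$, and at most one of them has a nonzero shift. Hence

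$$\Lambda_i(g;t)+\frac{\tau^2}2(1+\|t\|^2)\ge\frac{\tau^2}2-2\eta=\frac{\tau^2}4.$$

Let $K_1$ be a common Lipschitz constant of the functions $\langle\bar n_i,g\rangle$. Since $\nu^2x^2/2-K_1x\ge-K_1^2/(2\nu^2)$, inequality (3.5) holds for large $\nu$.

(ii) Let $\|t\|\le2s$ and $t'=t+f_c$. Using (3.4) and (3.3) alternately, we obtain

$$\begin{aligned}\langle\alpha_c,m(t')\rangle&\ge-\phi_{0c''}(t')\ge\phi_{c''0}(t')\ge-\phi_{c''c'}(t')\ge\phi_{c'c''}(t)\\&\ge-\phi_{c'0}(t)\ge\phi_{0c'}(t)\ge\langle\beta_c,m(t)\rangle,\end{aligned}$$

where each of the seven inequalities holds up to an error $\kappa s^{-8}$. Also $m_q(t)\le1+\kappa s^{-8}\le2$ for large $s$. Apply Lemma 3.1(ii) with $7\kappa$ in place of $\kappa$. □

### 3.3. The reduction to finitely many evaluations.

Let $n_i,\omega_i\in W$ and $\gamma_i\in\mathbb R$ for $1\le i\le r$. We want finitely many evaluations to enforce

$$\langle n_i,G(w)\rangle+\tfrac12\|w-\omega_i\|^2\ge\gamma_i$$

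for a map $G$ on $W$. Write the points of $W\times\mathbb R^3$ as $(w,x,y,z)$, and write an operator on this space as $Q=(Q_W,Q_x,Q_y,Q_z)$. For positive parameters $\varepsilon,D,X,R$, consider the following conditions.

(D1) $Q_z(0)=X^5$ and $\|(Q_W,Q_x,Q_y)(0)\|\le1$.

(D2) $\|Q_W(0,\pm X,0,0)\|\le1$ and $Q_x(0,\pm X,0,0)=\pm1/X$.

(D3) For each $i$ there is $R_i\in\mathbb R$ such that

$$Q_W(\omega_i,iD,\pm R,0)=\frac{n_i}\varepsilon,\qquad Q_y(\omega_i,iD,\pm R,0)=\pm R_i,\qquad\frac{\|n_i\|^2}{\varepsilon^2}+R_i^2-R^2\ge2\gamma_i.$$

The next lemma shows that these conditions can be met by a monotone nonexpansive operator.

**Lemma 3.3.** *Let $G:W\to W$ be strongly monotone and Lipschitz. Suppose that, for some $\delta>0$,*

$$\langle n_i,G(w)\rangle+\tfrac12\|w-\omega_i\|^2\ge\gamma_i+\delta,\qquad\forall w\in W,\ 1\le i\le r.$$

*Then, for every sufficiently small $\varepsilon>0$, there is $D_0$ with the following property. For all $X\ge D\ge D_0$ there are $R\ge1$ and a monotone nonexpansive operator $Q$ on $W\times\mathbb R^3$ that satisfies (D1)–(D3) and $Q_W(w,0,0,0)=\varepsilon G(w)$ for all $w$.*

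*Proof.* Let $\mu$ be a modulus of strong monotonicity of $G$. Take $\varepsilon\le1$ and put $\tilde n_i=n_i-\varepsilon^2G(\omega_i)$. The function $n\mapsto\min_w\{\langle n,G(w)\rangle+\frac12\|w-\omega_i\|^2\}$ is finite and concave, hence continuous. So, for small $\varepsilon$,

$$\min_w\big\{\langle\tilde n_i,G(w)\rangle+\tfrac12\|w-\omega_i\|^2\big\}\ge\gamma_i+\delta/2.\tag{3.6}$$

Let $n:\mathbb R\to W$ be continuous, with $n(iD)=\tilde n_i$, affine between consecutive nodes, and constant on each side of $[D,rD]$. Then $n$ is bounded and $\|n'\|=O(1/D)$. Let $K$ be a common Lipschitz constant of $G$ and of all the functions $\langle n(x),G(\cdot)\rangle$. It can be chosen independently of $\varepsilon$ and $D$.

For $0\le\theta\le1$, define

$$\begin{aligned}H(w,x,\theta)&=\min_\xi\Big\{\langle n(x),G(w+\theta\xi)\rangle+\frac\theta2\|\xi\|^2\Big\},\\h(w,x,\theta)&=H(w,x,\theta)-\langle n(x),G(w)\rangle-\frac\theta2\Big(\frac{\|n(x)\|^2}{\varepsilon^2}+\delta\Big),\\V(w,x,\theta)&=\Big(\varepsilon G(w)+\frac\theta\varepsilon n(x),\ \frac x{X^2}+\frac{\theta\,\sigma(x)}{D^{3/2}}\Big),\end{aligned}$$

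where $\sigma(x)=\min\{\max\{x,0\},rD\}$. The minimum may be restricted to $\|\xi\|\le2K$. Consequently $h$ is Lipschitz and $h(w,x,0)=0$. For fixed $\varepsilon$, its derivatives are bounded uniformly in $D\ge1$, and $\partial_xh=O(1/D)$. By Lemma 2.2 and Fubini's theorem, almost everywhere,

$$\partial_\theta h=-\frac12\Big(\|\nabla_wH\|^2+\frac{\|n\|^2}{\varepsilon^2}+\delta\Big),\qquad\nabla_wh=\nabla_wH-(G')^{\mathsf T}n,\qquad\|\nabla_wH\|\le K.\tag{3.7}$$

Below, $V'$ and $\nabla h$ denote derivatives in $(w,x)$, and $\xi=(\xi_w,\xi_x)\in W\times\mathbb R$.

First, we show that $V(\cdot,\cdot,\theta)$ is strongly monotone. By Young's inequality,

$$\langle V'\xi,\xi\rangle\ge\frac{\varepsilon\mu}2\|\xi_w\|^2+\Big(\frac1{X^2}+\frac{\theta\sigma'}{D^{3/2}}-\frac{\theta^2\|n'\|^2}{2\varepsilon^3\mu}\Big)\xi_x^2.$$

We have $\sigma'=1$ wherever $n'\ne0$, and $\|n'\|^2=O(D^{-2})$. Thus, for large $D$,

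$$\langle V'\xi,\xi\rangle\ge\frac{\varepsilon\mu}2\|\xi_w\|^2+\frac{\xi_x^2}{X^2}.\tag{3.8}$$

Next, consider the quadratic form

$$\mathcal Q(\xi,\zeta)=\|V'\xi+\zeta\,\partial_\theta V\|^2-\|\xi\|^2+2\zeta\big(\zeta\,\partial_\theta h+\langle\nabla h,\xi\rangle\big).$$

Fix $\varepsilon$. Replacing $V'\xi$ by $(\varepsilon G'\xi_w,0)$, $\partial_\theta V$ by $(n/\varepsilon,0)$, and $\partial_xh$ by $0$ changes its coefficients by $O(D^{-1/2})$. This bound is uniform in the base point and in $X\ge D$. By (3.7), the resulting form is

$$\varepsilon^2\|G'\xi_w\|^2-\|\xi_w-\zeta\nabla_wH\|^2-\xi_x^2-\delta\zeta^2.$$

Since $\|\nabla_wH\|\le K$, the last three terms sum to at most $-3c_0(\|\xi\|^2+\zeta^2)$, where $c_0>0$ depends only on $K$ and $\delta$. Choose $\varepsilon$ so small that also $\varepsilon^2K^2\le\min\{c_0,1/16\}$ and $\varepsilon\|G(0)\|\le1$. Then, for all large $D$ and all $X\ge D$,

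$$\mathcal Q(\xi,\zeta)\le-c_0(\|\xi\|^2+\zeta^2),\qquad\|V'\|\le1/2.\tag{3.9}$$

Now fix $D$ and $X$. For $y\ge0$, put $\theta=\min\{y/R,1\}$ and $\chi(y)=\min\{y,(y+R)/2\}$, and define

$$F(w,x,\pm y)=\Big(V(w,x,\theta),\ \pm\Big[\chi(y)+\frac{h(w,x,\theta)}R\Big]\Big).$$

The two formulas agree at $y=0$, so $F$ is Lipschitz. It commutes with reflection in the last coordinate. It therefore suffices to examine its Jacobian for $y>0$.

There, $F'$ differs by $O(1/R)$ from the block diagonal matrix $\operatorname{diag}(V',\chi')$, where $\chi'\in\{1,1/2\}$. By (3.8), $F$ is monotone for large $R$.

For $y>R$, the block diagonal matrix has norm at most $1/2$, so $\|F'\|\le1$ for large $R$. For $0<y<R$, write a tangent vector as $(\xi,R\zeta)$. Then

$$\|F'(\xi,R\zeta)\|^2-\|(\xi,R\zeta)\|^2=\mathcal Q(\xi,\zeta)+R^{-2}\big(\zeta\,\partial_\theta h+\langle\nabla h,\xi\rangle\big)^2.$$

By (3.9), this is nonpositive for large $R$. Thus $F$ is nonexpansive.

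Finally, put $Q(w,x,y,z)=(F(w,x,y),X^5)$. This operator is monotone and nonexpansive. Since $F(w,x,0)=(\varepsilon G(w),x/X^2,0)$, conditions (D1) and (D2) hold, and $Q_W(w,0,0,0)=\varepsilon G(w)$.

At $(\omega_i,iD,\pm R,0)$ we have $Q_W=\varepsilon G(\omega_i)+\tilde n_i/\varepsilon=n_i/\varepsilon$ and $Q_y=\pm R_i$, where $R_i=R+h(\omega_i,iD,1)/R$. Hence

$$\frac{\|n_i\|^2}{\varepsilon^2}+R_i^2-R^2\ge\frac{\|\tilde n_i\|^2}{\varepsilon^2}+2\langle\tilde n_i,G(\omega_i)\rangle+2h(\omega_i,iD,1)=2H(\omega_i,iD,1)-\delta.$$

By (3.6), the right side is at least $2\gamma_i$. This proves (D3). □

For the converse, quasimonotonicity is enough.

**Lemma 3.4.** *Let $Q$ be a quasimonotone nonexpansive operator on $W\times\mathbb R^3$ that satisfies (D1)–(D3). Let $B\ge\max\{rD,2\}$ and $X\ge40B$, and put $G(w)=Q_W(w,0,0,0)/\varepsilon$. Then, for $\|w\|,\|w'\|\le B-1$ and all $i$,*

$$\langle G(w')-G(w),w'-w\rangle\ge-\frac1{\varepsilon X},\qquad\langle n_i,G(w)\rangle+\tfrac12\|w-\omega_i\|^2\ge\gamma_i-\frac{10\|n_i\|B^2}{\varepsilon\sqrt X}.$$

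*Proof.* For $a\in W\times\mathbb R^2$, let $F(a)=(Q_W,Q_x,Q_y)(a,0)$. We first show that

$$\langle F(b)-F(a),b-a\rangle\ge-1/X\qquad\text{whenever }\|a\|,\|b\|\le X.\tag{3.10}$$

By (D1), $\|F(a)\|\le2X$ and $Q_z(a,0)\ge X^5/2$. So there is $\zeta$ with $|\zeta|\le8X^{-3}$ and $\langle Q(a,0),(b-a,\zeta)\rangle=0$. This inner product becomes positive when $\zeta$ is increased. Quasimonotonicity and continuity then give $\langle Q(b,\zeta),(b-a,\zeta)\rangle\ge0$. Subtracting the two relations and using nonexpansiveness, we obtain

$$\langle F(b)-F(a),b-a\rangle\ge-|\zeta|\big(2\|b-a\|+|\zeta|\big)\ge-40X^{-2}\ge-1/X.$$

This proves (3.10), and with it the first assertion.

Next, let $a=(w,x,0)$ with $\|w\|\le B$ and $|x|\le B$. Then $\|F(a)\|\le1+2B$. Applying (3.10) with $b=(0,X,0)$ and using (D2), we get

$$\big(F_x(a)-1/X\big)(X-x)\le1/X+B(2+2B)\le5B^2.$$

Together with the same argument for $b=(0,-X,0)$, this yields

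$$|F_x(w,x,0)|\le11B^2/X,\qquad\|w\|\le B,\ |x|\le B.\tag{3.11}$$

We use (3.11) to show that $F_W$ is almost independent of $x$. Let $\|w\|\le B-1$ and $0\le x\le B$, and put $\Delta=F_W(w,x,0)-F_W(w,0,0)$. Then $\|\Delta\|\le B$. Take $\lambda=1/(2B)$, $a=(w,0,0)$, and $b=(w-\lambda\Delta,x,0)$. The vector $F_W(b)-F_W(a)$ differs from $\Delta$ by at most $\lambda\|\Delta\|$. Hence (3.10) and (3.11) give

$$\lambda(1-\lambda)\|\Delta\|^2\le\frac1X+\frac{22B^3}X\le\frac{23B^3}X.$$

Since $\lambda(1-\lambda)\ge1/(4B)$, it follows that

$$\|F_W(w,x,0)-F_W(w,0,0)\|\le10B^2/\sqrt X.\tag{3.12}$$

Finally, let $a=(w,iD,0)$. By nonexpansiveness and (D3),

$$\|F_W(a)-n_i/\varepsilon\|^2+(F_y(a)\mp R_i)^2\le\|w-\omega_i\|^2+R^2.$$

Average these two inequalities, expand, and discard $\|F_W(a)\|^2+F_y(a)^2$. This gives

$$\frac{\langle n_i,F_W(a)\rangle}\varepsilon+\frac12\|w-\omega_i\|^2\ge\frac12\Big(\frac{\|n_i\|^2}{\varepsilon^2}+R_i^2-R^2\Big)\ge\gamma_i.$$

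The second assertion now follows from (3.12) with $x=iD$. □

### 3.4. The encoding theorem.

Let $\kappa=5+10\max_i\|\bar n_i\|$. Fix an integer $s_0\ge\max\{r,3\}$ for which Lemma 3.2(ii) holds with this $\kappa$. The three stages are combined as follows.

---

**Construction 3.1**

**Initialization:** Given $k$, take $s\ge\max\{k,s_0\}$, $\nu,D,R\ge1$, $\varepsilon\in(0,1]$, and $X\ge B^{22}$, where $B=s\nu D/\varepsilon$.

**Step 1.** Put $\tau=s^{-5}$, $S(u,t)=(\nu u,\tau t)$, and

$$n_i=S\bar n_i,\qquad\omega_i=\Big(\nu u_{a(i)},\frac{l_i}\tau\Big),\qquad\gamma_i=l_i^0+\frac{\|l_i\|^2}{2\tau^2}-\frac{\tau^2}2.$$

**Step 2.** Require that $Q$ satisfy (D1)–(D3).

**Step 3.** Put $G(w)=Q_W(w,0,0,0)/\varepsilon$ and $g(w)=SG(Sw)$. Require that $g$ satisfy (3.2).

---

These requirements involve $Q$ only at the following $N=2r+p+4$ points of $\mathbb R^d=W\times\mathbb R^3$:

$$0,\qquad(0,\pm X,0,0),\qquad(\omega_i,iD,\pm R,0),\qquad(S(0,t),0,0,0)\ \text{ for }t\in\{e_1,\dots,e_p,ke_1\}.$$

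After denominators are cleared, they are polynomial conditions with rational coefficients in $k$, the parameters, the points, and the values.

**Theorem 3.1.** *Let $A\subset\mathbb N$ be recursively enumerable. There are integers $N,d$ and a set $\Sigma\subset\mathbb R\times\mathbb R^{2N\times2N}$, semialgebraic over $\mathbb Q$, such that the following hold for every real Hilbert space $\mathscr H$ with $\dim\mathscr H\ge d$ and every $k\in\mathbb N$.*

(i) *If $k\in A$, there are a monotone, nonexpansive, sequentially weakly continuous operator $Q$ on $\mathscr H$ and $\mathbf b\in\mathscr H^N$ such that $(k,\Gamma(Q;\mathbf b))\in\Sigma$.*

(ii) *If $k\notin A$, then $(k,\Gamma(Q;\mathbf b))\notin\Sigma$ for every quasimonotone nonexpansive operator $Q$ on $\mathscr H$ and every $\mathbf b\in\mathscr H^N$.*

*Proof.* Take a machine that accepts exactly $A$, by Lemma 2.3. Let $\Sigma$ consist of the pairs $(k,\Gamma)$ such that $\Gamma$ is the Gram matrix of $N$ points and $N$ values in $\mathbb R^d$ that meet the requirements of Construction 3.1 for some choice of the parameters. By the Tarski–Seidenberg theorem, $\Sigma$ is semialgebraic over $\mathbb Q$.

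Suppose that $g(w)=SG(Sw)$. Then

$$\langle g(w')-g(w),w'-w\rangle=\langle G(Sw')-G(Sw),Sw'-Sw\rangle.\tag{3.13}$$

Moreover, expanding the square shows that, for $w=(u,t)$,

$$\langle n_i,G(Sw)\rangle+\tfrac12\|Sw-\omega_i\|^2-\gamma_i\ \text{ equals the left side of (3.5)}.\tag{3.14}$$

(i) Let $k\in A$. Choose $s\ge\max\{k,s_0\}$, $g$, and $\nu$ by Lemma 3.2(i), and put $G(w)=S^{-1}g(S^{-1}w)$. By (3.13) and (3.14), $G$ satisfies the hypotheses of Lemma 3.3 with $\delta=\tau^2/8$.

Choose $\varepsilon\le1$ and then $D\ge1$ as in that lemma, and put $X=B^{22}\ge D$. The lemma provides $R$ and a monotone nonexpansive operator $Q^0$ on $\mathbb R^d$ that meets all the requirements.

Let $\iota:\mathbb R^d\to\mathscr H$ be a linear isometry. Then $Q=\iota Q^0\iota^*$ is monotone and nonexpansive. It is sequentially weakly continuous because $\iota^*$ has finite rank. The images of the $N$ points under $\iota$ give the required Gram matrix.

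(ii) Suppose that $(k,\Gamma(Q;\mathbf b))\in\Sigma$ for a quasimonotone nonexpansive $Q$. We show that $k\in A$.

Two lists with the same Gram matrix are related by a linear isometry of their spans. Since $\dim\mathscr H\ge d$, there is a linear isometry $\iota:\mathbb R^d\to\mathscr H$ that maps a configuration from Construction 3.1 to $(b_j,Qb_j)_{j\le N}$. The operator $\iota^*Q\iota$ is quasimonotone and nonexpansive, and it meets the requirements of the construction. Define $G$ and $g$ from it as in Step 3.

We have $B\ge\max\{rD,2\}$ and $X\ge40B$. For $w=(u_a,t)$ with $\|t\|\le3s$, we have $\|Sw\|\le\nu+1\le B-1$. Thus Lemma 3.4 applies at these points, and its two errors satisfy

$$\frac1{\varepsilon X}\le s^{-8},\qquad\frac{10\|n_i\|B^2}{\varepsilon\sqrt X}\le\frac{10\|\bar n_i\|B^3}{B^{11}}\le10\|\bar n_i\|s^{-8}.$$

Also $\frac{\tau^2}2(1+\|t\|^2)\le5s^{-8}$. By (3.13), and by (3.14) with $u=u_{a(i)}$, the map $g$ satisfies the hypotheses of Lemma 3.2(ii). Hence $k\in A$. □

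## 4. APPLICATIONS

Fix an undecidable recursively enumerable set $A$, and let $N_0,d_0,\Sigma$ be given by Theorem 3.1. Throughout this section, $N\ge N_0$ and $\dim\mathscr H\ge d_0$. Points beyond the first $N_0$ are left unconstrained.

Call a class $\mathscr C$ of operators on $\mathscr H$ *admissible* if its members are quasimonotone and nonexpansive, and it contains every monotone, nonexpansive, sequentially weakly continuous operator. The monotone, the pseudomonotone, and the quasimonotone nonexpansive operators each form an admissible class. So do the operators satisfying Condition (C2) of [5] with $L=1$. Put

$$\mathscr G_N(\mathscr C)=\{\Gamma(Q;\mathbf b):Q\in\mathscr C,\ \mathbf b\in\mathscr H^N\}.$$

Theorem 3.1 gives, for every admissible class,

$$A=\big\{k\in\mathbb N:(k,\Gamma)\in\Sigma\text{ for some }\Gamma\in\mathscr G_N(\mathscr C)\big\}.\tag{4.1}$$

### 4.1. Interpolation conditions.

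**Corollary 4.1.** *Let $\mathscr C$ be admissible. Then $\mathscr G_N(\mathscr C)$ is not definable in any o-minimal expansion of the real field, and in particular it is not semialgebraic. If $\mathscr H=\mathbb R^d$, the same holds for the set of interpolable data*

$$\mathscr I_N(\mathscr C)=\{(b_j,Qb_j)_{j\le N}:Q\in\mathscr C,\ \mathbf b\in\mathscr H^N\}.$$

*Proof.* Suppose that $\mathscr G_N(\mathscr C)$ is definable. Then the set of real $k$ satisfying the condition in (4.1) is a finite union of points and intervals. So $A$ is finite or cofinite, and hence decidable. This is a contradiction. The second claim follows because $\mathscr G_N(\mathscr C)$ is a polynomial image of $\mathscr I_N(\mathscr C)$. □

Let $\mathscr M$ be the class of monotone nonexpansive operators. For $\mathscr H=\mathbb R^d$, let $\mathscr J_M$ be the set of $N$-point data that pass the following test. For every choice of $M$ further points, there are values at those points such that the enlarged list satisfies all pairwise monotonicity and nonexpansiveness inequalities.

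**Corollary 4.2.** *We have $\bigcap_M\mathscr J_M=\mathscr I_N(\mathscr M)$, but $\mathscr J_M\ne\mathscr I_N(\mathscr M)$ for every $M$.*

*Proof.* Interpolable data pass every test. Conversely, suppose that $(b_j,v_j)_{j\le N}$ passes every test. The value at a point $b$ must lie in the compact ball with center $v_1$ and radius $\|b-b_1\|$. The pairwise inequalities define closed subsets of the product of these balls, and these subsets have the finite intersection property. Tychonoff's theorem gives an interpolating operator.

Each $\mathscr J_M$ is semialgebraic by the Tarski–Seidenberg theorem. So the last claim follows from Corollary 4.1. □

The same reasoning applies to any test with finitely many quantifiers over auxiliary points and values. In particular, finitely many rounds of one-point strengthening, as proposed in [15], cannot make the conditions exact for this class and these $N$ and $d$.

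### 4.2. Worst-case estimates.

A *polynomial estimate* for $\mathscr C$ is a statement of the form

$$\Phi(\Gamma)\ \Longrightarrow\ \Psi(\Gamma)\le0\qquad\text{for all }\Gamma\in\mathscr G_N(\mathscr C).$$

Here $\Psi$ is a polynomial and $\Phi$ is a Boolean combination of polynomial inequalities, all with integer coefficients. In the analysis of an algorithm, $\Phi$ records the iteration and the step size rule. If $\mathscr G_N(\mathscr C)$ is semialgebraic over $\mathbb Q$, as it is for the class of all nonexpansive operators, then Tarski's algorithm decides these statements.

**Corollary 4.3.** *Let $\mathscr C$ be admissible, and let $N\ge N_0$ be fixed. No algorithm decides whether a polynomial estimate for $\mathscr C$ is valid. The valid estimates are not even recursively enumerable.*

*Proof.* Let $\Phi_k$ be a fixed quantifier-free description of $\Sigma$ with the integer $k$ substituted, and let $\Psi=1$. By (4.1), the resulting estimate is valid if and only if $k\notin A$. The complement of $A$ is not recursively enumerable. □

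Non-semialgebraicity already appears in the quadratic inequalities used in performance estimation. Let $\mathscr K_N$ be the cone of symmetric matrices $C$ such that $\operatorname{tr}(C\Gamma)\ge0$ for all $\Gamma\in\mathscr G_N(\mathscr M)$.

**Corollary 4.4.** *Let $\mathscr H$ be infinite-dimensional. Then neither $\mathscr G_N(\mathscr M)$ nor $\mathscr K_N$ is semialgebraic. In particular, neither is a projection of the feasible set of a semidefinite program.*

*Proof.* Replacing $Q$ by $\iota^*Q\iota$ or $\iota Q\iota^*$, for suitable linear isometries $\iota$, shows that $\mathscr G_N(\mathscr M)$ is the same set in every Hilbert space of dimension at least $2N$.

Direct sums of operators add Gram matrices. Replacing $Q$ by $b\mapsto\lambda Q(b/\lambda)$ and $\mathbf b$ by $\lambda\mathbf b$ multiplies the Gram matrix by $\lambda^2$. So $\mathscr G_N(\mathscr M)$ is a convex cone. It is closed, by the Arzelà–Ascoli theorem in $\mathbb R^{2N}$.

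Hence $\mathscr G_N(\mathscr M)$ is the dual cone of $\mathscr K_N$. If $\mathscr K_N$ were semialgebraic, its dual would be too, contrary to Corollary 4.1. Projections of semidefinite feasible sets are semialgebraic, which gives the last claim. □

## 5. CONCLUSIONS

A prescribed Lipschitz constant, combined with monotonicity, pseudomonotonicity, or quasimonotonicity, lets finitely many evaluations of an operator encode an arbitrary computation. For sufficiently many points and sufficiently large dimension, these classes therefore have no semialgebraic interpolation conditions, and their polynomial estimates are undecidable.

The results concern the classes as a whole. They do not assert undecidability for a particular method, such as those in [5], and they do not exclude tight analyses of individual algorithms. We have not optimized $N_0$ and $d_0$, so exact conditions may still exist for few points or in low dimension. Finally, Construction 3.1 uses sample points that depend on free parameters. We have not determined whether interpolability of a single, fully specified rational data set is decidable.
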